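# Multi-Agent Traversal of Unknown Bounded-Degree Mazes at the Maximum-Flow Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A swarm of $n$ agents has to cross an unknown maze of $N$ nodes, from a common start to an undisclosed goal, without collisions. If at most $\kappa$ node-disjoint routes join start and goal, even omniscient agents need $2n/\kappa$ steps. We give a randomized algorithm with expected makespan $2n/\kappa+O((N/\kappa)\log^3N)$, where $\kappa$ is the maximum number of such routes. It requires that $n\ge 2N$ and that all nodes other than start and goal have bounded degree. Nodes carry no names or marks. Messages may be long, but travel only two hops, in a constant number of rounds per step. The additive term is worst-case optimal up to the logarithmic factors, even under central control. The main tool is a flooding procedure that explores through all entrances at once and is analyzed through an explicit invariant measure. It also gives an $O(\log^4N)$-competitive randomized algorithm for filling any bounded-degree graph through many doors, provided that the agents waiting outside can communicate.

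## 1 Introduction

Caves, mines and pipe networks usually offer several routes between two places. A large swarm crosses them quickly only if it uses all routes at once. Without a map, it must discover these routes while its members block one another and communicate only at short range.

This task is known as Multi-Agent Maze Traversal (MAMT). It was solved for trees with global [12] and then local communication [3]. Rau et al. [15] treat graphs with cycles. In their algorithm one agent at a time runs a single-agent maze solver and the others follow. The makespan exceeds the solver's time by at most $2(n-1)$, so on a fixed maze its ratio to the full-knowledge optimum tends to 1 as $n\to\infty$. This conclusion relies on the start being a leaf, which forces omniscient agents into single file as well. With $\kappa$ disjoint routes, omniscient agents are asymptotically $\kappa$ times faster than any single file.

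It is therefore natural to ask whether a swarm can use the full capacity of an unknown maze, and what the missing map costs. One agent could map the maze first, if it can recognize nodes. This takes $\Theta(N)$ steps, in which omniscient agents could deliver on the order of $\kappa N$ of their number. To lose less, the swarm must explore through many entrances at once. The streams then cut each other off. Rerouting them is a flow problem in a graph that has not been seen, whose nodes hold one agent each and cannot store or compute anything themselves.

Hsiang et al. [11] met this obstacle in *uniform dispersal*, where agents entering through $k$ doors must fill the environment. Their algorithm for finite automata is $O(\log(k+1))$-competitive on planar grids, and relies on wall following and on the left and right sides of a stream. Amir and Bruckstein [1] simulate centralized dispersal by local communication, with a slowdown of order $N\log N$. Collective exploration has strong guarantees on trees [7] and, for very large teams, on general graphs [8], but lets agents share nodes. Local balancing algorithms for flows [4] assume that processors with large buffers are already in place.

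Our contributions concern mazes of bounded degree with unnamed nodes. Only the start and the goal may have large degree and hold many agents.

1. We give a randomized flooding procedure. After $O(t\log(Nt))$ steps, a cut of size $O(N\log(Nt)/t)$ separates the start from everything unexplored, with probability at least $1-t^{-2}$ (Theorem 1).
2. For $n\ge2N$, we solve MAMT with expected makespan $2n/\kappa+O((N/\kappa)\log^3N)$ (Theorem 2). The ratio to the full-knowledge optimum is $1+O(N\log^3N/n)$, uniformly over mazes and independently of $\kappa$.
3. We show that a worst-case ratio of $1+\Omega(N/n)$ is unavoidable for every $\kappa$ (Theorem 3).
4. We obtain an $O(\log^4N)$-competitive randomized algorithm for multi-door dispersal that does not use planarity (Theorem 4).

These results do not subsume [11] or [15]. Unlike [11], we use unbounded memory and let the agents waiting at different doors communicate. The algorithm of [15] works for every $n$ and every degree. With Trémaux's solver it has no logarithmic factors, although that solver must mark or recognize nodes.

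The flood is steered by virtual tokens that move towards places that have held tokens for less time, as in the true self-avoiding walk [2]. On a fixed graph, our token dynamics is a sampler of the kind introduced by Peters and de With [14] (see also [5]), and its invariant measure is standard. The link between such samplers and self-repelling walks is studied in [9, 13]. What we add is the use of this measure to bound cuts in a graph that the tokens themselves are uncovering. We also borrow the invariant in Lemma 1 and the cut-halving argument from [11], and temporally repeated flows from [10].

Section 2 defines the problem. Section 3 presents and analyzes the algorithm. Section 4 gives the lower bound and the application to dispersal, and Section 5 concludes.

## 2 Problem Formulation

The maze is a connected simple graph $G=(V,E)$ with $N$ nodes, including a start $s$ and a goal $g$ that are distinct and not adjacent. All other nodes have degree at most a known constant $\Delta$. Hidden constants depend only on $\Delta$, and logarithms are binary. Let $k$ be the degree of $s$, that is, the number of entrances. Let $\kappa$ be the maximum number of internally node-disjoint paths from $s$ to $g$.

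Nodes have no names and cannot be marked. The edges at a node carry fixed local numbers, called *ports*. An agent knows the port through which it arrived, which adjacent nodes are occupied, and which port, if any, leads to $g$.

All $n$ agents begin at $s$. In each synchronous step, an agent waits or moves along an edge. Both $s$ and $g$ may hold any number of agents. At all other nodes, vertex and following conflicts are prohibited: an agent may enter a node only if it is empty at the beginning of the step and no other agent enters it. If $s$ is a leaf, these are the movement constraints of [15].

Communication uses the *directed cast* of [15]. A message sent along an edge to a node $v$ reaches the agents on $v$. If $v$ is empty, it reaches the agents adjacent to $v$. A receiver knows the port through which the message came. Agents on $s$ can communicate with each other. Each step contains only a constant number of messaging rounds. An agent that arrives at $g$ takes part in the messaging directly after its arrival, and then terminates.

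Agents have unique IDs and can draw random real numbers. Memory and message length are not bounded. The agents know $n$, but neither $N$ nor $\kappa$.

The *makespan* $M$ is the first time at which all agents are at $g$. Let $M_{FK}$ be the optimal makespan with full knowledge of the maze and the goal. By Menger's theorem, some $\kappa$ nodes separate $s$ from $g$. One of them is entered by at least $\lceil n/\kappa\rceil$ agents, at least two steps apart. Hence

$$M_{FK}\ge 2n/\kappa. \tag{1}$$

## 3 Algorithm Design

One agent, the *coordinator*, stays at $s$ until the end. A node of $G-g$ is *visited* once an agent has been on it. A *frontier node* is a visited node with an unvisited neighbor in $G-g$. A *hole* is a visited node that is currently empty. We describe movement by holes: a hole moves from $v$ to an occupied neighbor $u$ when the agent on $u$ steps to $v$. A hole that moves to $s$ disappears.

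While the swarm explores, every hole moves in every step. A hole that has to wait oscillates along an edge. This lets the agents maintain a *record* for each visited node, named after its first visitor and the time of that visit. The records act as processors of a network (Lemma 1), and we describe the algorithm from their point of view.

The basic procedure is $\mathrm{Flood}(B,t)$. Here $B$ is a set of *blocked* nodes, which are visited, not frontier nodes, and different from $s$. The integer $t\ge\log(4k)$ is the number of *epochs*. Put

$$G'=G-g-B,\qquad N'=|V(G')|,\qquad \ell=\lceil c_0\log(kt)\rceil,$$

where $c_0$ is a sufficiently large integer constant. Note that $\ell=O(t)$. The procedure moves agents only within $G'$. It is called when all visited nodes are occupied, all neighbors of $s$ are visited, the records know $B$ and $t$, and no earlier flood had a larger $t$.

> **Algorithm 1: Flood$(B,t)$**
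>
> 1. Create one door for each edge of $G'$ at $s$. Declare all nodes of $G'-s$ free.
> 2. For epoch $j=1,\dots,t$: perform *Diffusion*, then *Growth*.
> 3. *Report* the map to the coordinator.
> 4. *Drain* all holes and dissolve the cells.

*Cells.* The flood groups visited nodes into disjoint connected *cells* of at most $2\Delta$ nodes. Nodes of $G'-s$ that are in no cell are *free*, whether visited or not. A *door* is an additional cell without nodes. It is simulated by the coordinator and is regarded as adjacent to the other endpoint of its edge. A cell is *open* if it is adjacent to a free node.

The *cell graph* $H$ is a multigraph on the cells and a *root*. The root is joined to every door. Each edge of $G'$ that joins two different cells, one of which may be a door, gives an edge of $H$. Every cell has degree at most $d=2\Delta^2$.

Each cell $A$ has a *spin* $\sigma_A\in\{-1,+1\}$ and a *height* $y_A\in\mathbb R$. We say that $A$ *holds a token* if $\sigma_A=+1$. These variables evolve in a virtual time $\tau$, with epoch $j$ covering $(j-1,j]$. A cell created at time $j\ge0$ starts with spin $-1$ and height $-j+U_A$, where $U_A$ is uniform on $[0,1]$. Heights change at the rate $\dot y_A=\sigma_A$, so

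$$y_A(\tau)=-\tau+U_A+2\cdot(\text{time for which $A$ has held a token}). \tag{2}$$

An edge $e$ between cells $A$ and $A'$ has weight $w_e=|y_A-y_{A'}|/2$. The edge between the root and a door $A$ has weight $w_e=|y_A|$. Each weight changes at rate $-1$, $0$ or $1$. The *energy* is $K=\sum_e w_e$.

*Diffusion.* Each edge of $H$ has an independent Poisson clock of rate 1. When the clock of $e$ rings and $w_e$ is increasing, the cells at the ends of $e$ reverse their spins. On a root edge, this creates or deletes a token. On any other edge, it moves a token from a higher cell $A$ to a lower cell $A'$. If $A'$ then contains a hole, the hole is moved to $A$, or to $s$ if $A$ is a door.

The rings of an epoch are drawn at its beginning and executed in $\ell$ rounds. A round executes every pending ring that is the earliest pending ring at each of its cells. Rings left after $\ell$ rounds are discarded. So are all rings of an edge after its first $c_0t$. The outcome equals that of executing the retained rings in order of time.

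*Growth.* The *territory* of a cell consists of its nodes and the visited free nodes reachable from it by at most three edges through visited free nodes. Each open cell that holds a token draws a random priority. It is *served* if it beats all other such cells whose territories meet its own. A served cell $A$ gives up its token, picks an adjacent free node $a$, and does one of the following.

- **Enter.** Suppose an unvisited node lies within distance 2 of $a$ in the subgraph of free nodes. Let $z$ be a nearest one, possibly $a$ itself. Take a path from $A$ to $a$, followed by a shortest free path to $z$. The agent just before $z$ on this path casts a bid into $z$, and the bidder of smallest ID enters $z$. If this is the agent acting for $A$, the hole it leaves moves back along the path into $A$, or to $s$ if $A$ is a door.
- **Carve.** Otherwise, let $b$ be a free neighbor of $a$. A new cell is formed from $a$, $b$, and those of their free neighbors that have no free neighbor outside $\{a,b\}$. If $a$ has no free neighbor, the new cell is $\{a\}$.

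*Report and Drain.* The records send the visited subgraph, the frontier, the ports to $g$, and the cells and holes to the coordinator. It returns a schedule that moves all holes to $s$ (Lemma 3), together with the instructions for what follows the flood. The procedure is padded to exactly $D(t)=2c_2t\ell$ steps, for a suitable integer constant $c_2$.

Open cells soon lose their tokens, so by (2) they sink at almost unit speed. Each edge-disjoint route from $s$ to the frontier therefore contributes $\Omega(t)$ to the energy. We will show that the energy nevertheless stays $O(N'\ell)$.

*Plans.* Between floods, the coordinator computes a minimum set $C\subseteq V\setminus\{s,g\}$ of visited nodes that meets every path in $G-g$ from $s$ to a frontier node. The set may contain frontier nodes. The map suffices for this, because every such path stays on visited nodes up to its first frontier node. Let $\lambda=|C|$, and let $S$ be the component of $s$ in $G-g-C$. All nodes of $S$ are visited, and none is a frontier node.

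A *plan* consists of one *feeder* path from $s$ to each node of $C$, and a set of *lanes* from $s$ to $g$. All inner nodes of these paths lie in $S$, and the paths are disjoint except at $s$ and $g$. The coordinator chooses a plan with as many lanes as possible. It blocks all nodes of $S\setminus\{s\}$ that are not on a feeder. In particular, the inner nodes of lanes are blocked.

*Lanes.* Consider a lane with $q$ inner nodes, all occupied. To operate it for an even number $D$ of steps, the agent next to $g$ enters $g$ in each odd step up to $D-q$. The resulting hole moves to $s$ at unit speed. This is conflict-free and leaves the lane fully occupied. Thus $\mu$ disjoint lanes deliver

$$\text{at least }(\mu D-N)/2\text{ and at most }\mu D/2\text{ agents}. \tag{3}$$

The same lower bound holds for every $D$ in an empty maze, if agents leave $s$ in odd steps and carry the port sequences of their lanes.

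> **Algorithm 2: Traversal**
>
> 1. Send one agent to each neighbor of $s$ and collect their reports.
> 2. For $i=1,2,\dots$, with $t_i=2^{i-1}\lceil\log(4k)\rceil$ and $D_i=D(t_i)$:
>    - Compute a plan, with cut size $\lambda_i$, blocked set $B_i$ and $\mu_i$ lanes.
>    - If $\lambda_i=0$ or $\sum_{j\le i}\mu_jD_j>n/2$, go to line 3.
>    - Run $\mathrm{Flood}(B_i,t_i)$, and operate the lanes during these $D_i$ steps.
> 3. For $j=i-1,\dots,1$: play the moves of flood $j$ backwards, while operating the lanes of plan $j$ again. Then undo line 1.
> 4. Send all remaining agents along the lanes of the plan that had the most lanes.

### 3.1 Mathematical Analysis

We first show that the flood can be executed, assuming that $s$ does not run out of agents. We then bound its energy and derive the makespan.

**Lemma 1.** *While no visited node is empty at two consecutive times, the records can emulate a synchronous network on the visited subgraph, with one round every two steps. Each record learns which of its ports lead to visited nodes.*

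*Proof.* The record of $v$ is held by the agent on $v$, or by the coordinator if $v=s$. If $v$ is empty, the record is held by the agent that has just left. That agent is adjacent to $v$, as is the agent about to enter. A cast into $v$ therefore hands the record over.

A visited node $u$ is occupied at one of any two consecutive times. Its occupant then casts the messages of $u$ through the respective ports, omitting a port to $g$. A receiver can tell at which node a cast was aimed. If the neighbor it came from is occupied, it was aimed at the receiver's node. Otherwise it was aimed at that empty neighbor. The holder of the target's record accepts the message and replies along the same route. If there is no reply, the target is unvisited. ∎

**Lemma 2.** *An epoch can be executed in $O(\ell)$ steps, without conflicts and with every hole moving in every step. Each cell is served at most $c_1$ times, where $c_1$ depends only on $\Delta$. A flood creates at most $2c_0kt$ cells.*

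*Proof.* We first show that every free node with a neighbor in $G'-s$ has a free neighbor. This holds initially. Suppose a cell is carved from $a$ and $b$, and $v$ remains free. No node of this cell other than $a$ and $b$ is adjacent to $v$, because those nodes had no free neighbor outside $\{a,b\}$. If $v$ is adjacent to $a$ or $b$, it has a free neighbor outside $\{a,b\}$, since it was not included. That neighbor stays free.

The new cell and all its free neighbors lie in the territory of the served cell. Territories of served cells are disjoint, so simultaneous carvings do not interact. This proves the claim. It follows that the node of a one-node cell has $s$ as its only neighbor in $G'$. Such a cell is never open and is adjacent only to a door, so it never receives a hole.

Between operations, we maintain that every hole lies in a cell, every cell has at most one hole, and a cell with a token has none. A waiting hole oscillates along an edge of its cell. Diffusion and Growth preserve these properties. A cell receives a hole only when it gives up a token, and it passes on its hole when it receives a token.

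The rings of one round involve disjoint cells, and services involve disjoint territories. Each operation thus moves a single hole through $O(1)$ nodes that are otherwise occupied. The only remaining conflict is between bidders for the same unvisited node $z$. They hear each other through $z$ and settle the winner before anyone moves. Each territory meets $O(1)$ others, and all decisions depend on records within constant distance. By Lemma 1, each round of Diffusion and the Growth stage take $O(1)$ steps.

Whenever $A$ is served, a neighbor of $A$ joins a cell, or a node within distance 3 of $A$, along a path avoiding $s$, becomes visited. This bounds the number of services. Finally, each carving consumes a token, and each of the at most $k$ root edges creates at most $c_0t$ tokens. ∎

For draining we use a theorem of Chen et al. [6]. Consider a directed graph with $k$ sinks and nonnegative demands at its nodes. Suppose a flow routes all demands to the sinks with at most $L$ units through each node. Then there is such a flow in which each node uses only one outgoing edge and carries at most $(1+\ln k)L$ units. It can be found in polynomial time.

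**Lemma 3.** *Report and Drain take $O(t\ell)$ steps. Afterwards, all visited nodes are occupied.*

*Proof.* Cells grow outwards from the doors by a constant distance per epoch. This also held in all earlier floods, so the visited subgraph has radius $O(t)$ around $s$. Reports and replies therefore take $O(t)$ steps.

For each cell other than a door, go to the cell that carved it and follow the consumed token backwards to a door. Each executed ring moves at most one token, and each edge executes at most $c_0t$ rings. These walks thus route one unit from every such cell to the doors, with $O(t)$ units through each cell. By [6], the cells are covered by disjoint trees in $H$, each rooted at a door and of size $O(t\log(2k))=O(t\ell)$.

In each tree, number the holes by nondecreasing depth. The $p$-th hole starts in round $2p-1$ and then moves one cell towards the door per round. Whenever a hole moves, all earlier holes that remain have smaller depth than its destination, and all waiting holes have larger depth. Hence the moves of a round involve disjoint cells, and each destination has no hole. A round takes $O(1)$ steps, and the number of rounds is at most three times the size of the tree. ∎

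**Lemma 4.** *Fix a connected cell graph, and run Diffusion for one epoch without discarding rings. This preserves the measure $\pi$ that has density $e^{-K(y)}$ with respect to Lebesgue measure on heights and counting measure on spins.*

*Proof.* Reversing time and negating all spins preserves the $\pi$-weighted measure on trajectories. Appendix A.1 gives the calculation. ∎

Call a flood *regular* if no ring is discarded and, for every cell, there are at most $\ell$ epochs in which it is open and holds a token at some moment.

**Lemma 5.** *A flood is regular with probability at least $1-t^{-2}/2$.*

*Proof.* Number the cells and edges of $H$ in order of creation. By Lemma 2, there are at most $m=2c_0dkt$ of each. The following estimates hold conditionally on the past.

An edge rings more than $c_0t$ times with probability at most $2^{-c_0t}\le(kt)^{-c_0/2}$, since $t\ge\log(4k)$.

If a ring is left after $\ell$ rounds, its epoch contains $\ell+1$ rings at increasing times in which consecutive rings share a cell. There are at most $m(2d)^\ell$ corresponding sequences of edges. For each, the expected number of such sequences of rings is $1/(\ell+1)!$. Over all epochs, the probability is at most $tm(2d)^\ell/(\ell+1)!$.

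Now consider the first moment of an epoch at which an open cell $A$ holds a token. This is a stopping time, because discarding a ring depends only on earlier rings. With probability at least $e^{-d}$, no edge at $A$ rings in the rest of the epoch. The cell then competes with $O(1)$ others. So it is served with conditional probability at least some $p>0$ that depends only on $\Delta$. It is served at most $c_1$ times in total. Hence it has more than $\ell$ such epochs with probability at most $\Pr[\mathrm{Bin}(\ell,p)\le c_1]=e^{-\Omega(\ell)}$.

The constants $d$, $p$ and $c_1$ do not depend on $c_0$, and $kt\ge2$. For large $c_0$, a union bound proves the lemma. ∎

**Lemma 6.** *With probability at least $1-t^{-2}$, the flood is regular and its energy after the last epoch is $O(N'\ell)$.*

*Proof.* Growth depends on the tokens, so Lemma 4 does not apply directly. We remove this dependence by a union bound.

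The *history* of a flood lists, for each epoch, the cells served and the cells created. Each node has $O(1)$ possible cells and at most $t$ possible times of joining one. There are at most $2N'$ cells including doors, and each is served at most $c_1$ times. Hence there are $(t+1)^{O(N')}=e^{O(N'\ell)}$ possible histories.

Assign in advance a clock to every edge of $G'$ and every root edge, and a variable $U_A$ to every possible cell. For a fixed possible history $h$, define an auxiliary process $Y^h$ from these variables. It runs Diffusion without discarding rings. At integer times, it negates the spins of the cells served in $h$ and adds the cells created in $h$, whatever its state. It is killed if a new edge has weight greater than $\ell+1$.

We claim that the law of $Y^h$, restricted to survival, is always at most

$$e^{(\ell+1)|E(H)|}\,\pi, \tag{4}$$

where $H$ and $\pi$ refer to the current cell graph. This graph is connected, since each new cell is adjacent to the cell that carved it.

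Diffusion preserves (4) by Lemma 4. Negating given spins preserves it because $K$ does not depend on spins. Adding a cell multiplies the density by that of the new height, which is at most 1. On survival, it increases $K$ by at most $\ell+1$ per new edge, so (4) is again preserved. The same argument covers the creation of the doors, starting from the root alone.

Let $Q\le2N'$ be the final number of cells. Keeping only the edges of a spanning tree of $H$ gives

$$\int e^{K/2}\,d\pi\le 2^Q\Big(\int_{\mathbb R}e^{-|x|/4}\,dx\Big)^Q=16^Q .$$

Thus $\pi(K>r)\le16^Qe^{-r/2}$. Since $|E(H)|=O(N')$, the probability that some $Y^h$ survives and ends with $K>r$ is at most $e^{O(N'\ell)-r/2}$. This is at most $t^{-2}/2$ for a suitable $r=O(N'\ell)$.

Finally, suppose the actual flood is regular and has history $h$. A cell that is open has been open since its creation. By (2), every open cell satisfies

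$$-\tau\le y_A(\tau)\le-\tau+2\ell+1. \tag{5}$$

A new cell is adjacent only to cells that were open until then. Its edges therefore have weight at most $\ell+1$. So the flood coincides with $Y^h$, and $Y^h$ survives. Lemma 5 completes the proof. ∎

**Lemma 7.** *Let $C$, $S$ and $\lambda$ be as in the definition of a plan.*

*(a) There is a plan with at least $\kappa-\lambda$ lanes.*

*(b) Take edge-disjoint feeders in $G[S\cup C]$, one from $s$ to each node of $C$. Run a flood that blocks all other nodes of $S\setminus\{s\}$. Suppose that afterwards a set $X$ of edges meets every path in $G'$ from $s$ to the frontier. Then the new value of $\lambda$ is at most $\min\{\lambda,3|X|\}$.*

*Proof.* (a) Form a network on $S\cup C$ in which every node except $s$ has capacity 1. Add a sink, with arcs from all nodes of $C$ and from the neighbors of $g$ in $S$. Delete all other arcs that leave $C$. By Menger's theorem and the minimality of $C$, some flow of value $\lambda$ saturates the arcs from $C$ to the sink.

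Augment this flow to an integral maximum flow. An augmenting path never reduces the flow on an arc into the sink, so each node of $C$ keeps a feeder. The maximum value is at least $\kappa$: take $\kappa$ disjoint paths from $s$ to $g$, and truncate each at its first node in $C$, if it has one. Hence at least $\kappa-\lambda$ flow paths are lanes.

(b) No node of $S$ is a frontier node after the flood, so $C$ is still a separator. Let $C'$ consist of the endpoints of edges in $X$, except $s$, and the nodes of $C$ whose feeders meet $X$. Then $|C'|\le3|X|$.

Let $P$ be a path through visited nodes from $s$ to the new frontier, and let $c$ be its last node in $C$. After $c$, the path avoids $S$. The feeder of $c$ followed by this part of $P$ is a walk in $G'$, so it meets $X$. In either case $P$ meets $C'$. Thus the visited nodes of $C'$ form a separator. ∎

**Theorem 1.** *Suppose $\mathrm{Flood}(B,t)$ is called under the stated conditions and $s$ does not run out of agents. It takes $O(t\log(kt))$ steps, is conflict-free, and leaves all visited nodes occupied. With probability at least $1-t^{-2}$, some set of*

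$$O\!\left(\frac{N'\log(kt)}{t}\right)$$

*edges then meets every path in $G'$ from $s$ to a frontier node.*

*Proof.* The first claims follow from Lemmas 2 and 3. If $t<4\ell+2$, take all edges of $G'$. Otherwise, assume the event of Lemma 6. By (5), every open cell ends at height at most $-t/2$.

A frontier node is free or lies in an open cell. Every path in $G'$ from $s$ to the frontier therefore yields a walk in $H$ from the root, through the door of its first edge, to an open cell. The weights on this walk sum to at least $t/4$. Edge-disjoint paths yield edge-disjoint walks, so there are at most $4K/t=O(N'\ell/t)$ of them. The edge version of Menger's theorem gives the required set. ∎

**Theorem 2.** *Suppose all nodes other than $s$ and $g$ have degree at most $\Delta$, and $n\ge2N$. Algorithm 2 is always conflict-free, and its makespan satisfies*

$$\mathbb E[M]\le\frac{2n}{\kappa}+O\!\left(\frac{N\log^3N}{\kappa}\right),\qquad \frac{\mathbb E[M]}{M_{FK}}\le1+O\!\left(\frac{N\log^3N}{n}\right).$$

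*Proof.* Let $i$ be the index at which the loop stops.

*Correctness.* A flood and the lanes operated during it share only $s$. By (3) and the stopping rule, lines 2 and 3 deliver at most $\sum_{j<i}\mu_jD_j\le n/2$ agents. At most $N-2$ agents are inside the maze, so $s$ does not run out.

For line 3, each record logs the moves of each flood at its node. The conflict rules are symmetric under time reversal, and it does not matter which agent makes a move. During the reversal, a node is never empty twice in a row until it is vacated for good. Its record can therefore be handed over as in Lemma 1. The lanes of plan $j$ use nodes that were occupied before flood $j$ and blocked during it, so they are available while that flood is undone. After line 3 the maze is empty, and line 4 delivers everyone else.

*Accounting.* Let $n_j$ be the number of agents delivered during flood $j$. The same number is delivered while it is undone. Lemma 7(a) and (3) give

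$$\kappa D_j\le(\mu_j+\lambda_j)D_j\le2n_j+N+\lambda_jD_j. \tag{6}$$

Let $\mu=\max_{j\le i}\mu_j$. Either stopping condition implies $\mu\ge1$. If $n_f$ agents remain for line 4, it takes $D_f\le(2n_f+N)/\mu+1$ steps.

If $\lambda_i=0$, then $\mu=\kappa$. Otherwise $n/2<\mu\sum_{j\le i}D_j\le2\mu D_i$, because $D_{j+1}\ge2D_j$. Then $D_f\le 5n/(2\mu)+1\le11D_i$. In both cases,

$$\kappa D_f\le(\mu+\lambda_i)D_f\le2n_f+N+\kappa+11\lambda_iD_i. \tag{7}$$

Line 1, the distribution of the first plan, and the undoing of line 1 take $O(1)$ steps. Add twice (6) for each $j<i$ to (7), and use $\kappa\le N$ and $n=n_f+2\sum_{j<i}n_j$. This gives

$$\kappa M\le2n+O\Big(\sum_{j\le i}(N+\lambda_jD_j)\Big). \tag{8}$$

*Expectation.* Write $\ell_j$ for the value of $\ell$ at $t_j$. The ratio $\ell_j/t_j$ is $O(1)$ and nonincreasing. By Theorem 1 and Lemma 7(b), there is a constant $c$ such that flood $j$, if it is run, achieves $\lambda_{j+1}\le cN\ell_j/t_j$ with conditional probability at least $1-t_j^{-2}$. Otherwise we say that it *fails*. In any case $\lambda_{j+1}\le N$.

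Let $J$ be the first index with $cN\ell_J/t_J<1$. Then $J$ and $\ell_{J+1}$ are $O(\log N)$. The first term of the sum in (8) is $O(N\log^2N)$. For $2\le j\le J+1$, the expected contribution of term $j$ is at most

$$N+\Big(\frac{cN\ell_{j-1}}{t_{j-1}}+\frac{N}{t_{j-1}^2}\Big)D_j=O(N\ell_j^2)=O(N\log^2N).$$

A term with $j>J+1$ occurs only if flood $j-2$ fails, since otherwise $\lambda_{j-1}=0$. These terms contribute $\sum_jO(ND_j/t_{j-2}^2)=O(N)$ in expectation. The sum in (8) thus has expectation $O(N\log^3N)$. The bound on the ratio follows from (1). ∎

### 3.2 Time and Space Complexity Analysis

*Space Complexity.* During an epoch, a record needs $O(\ell)$ numbers for the rings, spins and heights in its neighborhood. For the reversal it also keeps a log, with at most one entry per step of flooding. An agent holds at most two records at a time. The coordinator stores the map and the best plan in $O(N)$ words. Reports and replies may be of the same size.

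*Time Complexity.* Diffusion and Growth require $O(1)$ arithmetic operations per record and round. Once per flood, the coordinator solves maximum-flow problems and one confluent-flow problem on graphs of size $O(N)$, which takes polynomial time. The expected number of floods is $O(\log N)$, independently of $n$.

## 4 Results

We first compare Theorem 2 with what any algorithm without a map can achieve.

**Theorem 3.** *Let $\kappa\ge1$, $h\ge8$, $N=2\kappa h+2$ and $n\ge2N$. For every randomized algorithm without a map, even a centrally controlled one, there is a maze with these values of $N$ and $\kappa$ and with $\Delta=3$ on which*

$$\mathbb E[M]\ge M_{FK}+\frac{N}{6\kappa}\ge\Big(1+\frac{N}{18n}\Big)M_{FK}.$$

*Proof.* Join $s$ to $g$ by $\kappa$ disjoint corridors $v_1,\dots,v_h$, and attach a leaf to each $v_j$. For each $j\le h-2$ and each corridor, independently exchange the ports from $v_j$ to its leaf and to $v_{j+1}$ with probability $1/2$.

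Until an agent uses one of these two ports, no observation or message distinguishes them. The first agent to do so enters the leaf with probability $1/2$. In that case $v_{j+1}$ is first reached at least three steps after $v_j$, because $v_j$ must be entered again in between.

Let $Z_p$ count these errors in corridor $p$, using fresh fair coins for junctions that are never tried. No agent reaches $g$ through corridor $p$ before time $\theta_p=h+1+2Z_p$. We have $\theta_p\le3h$ and $\mathbb E[\theta_p]=2h-1$.

Arrivals through one corridor are at least two steps apart, and $M\ge2n/\kappa>\theta_p$ by (1). Hence $n\le\sum_p\big((M-\theta_p)/2+1\big)$, and so

$$\mathbb E[M]\ge2n/\kappa+2h-3 .$$

This holds for some fixed assignment of ports. With full knowledge, an even split over the corridors gives $M_{FK}\le2n/\kappa+h+1\le3n/\kappa$. The difference is at least $h-4\ge h/2\ge N/(6\kappa)$. ∎

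In the worst case, the missing map thus costs as much time as $N$ additional agents would, up to a factor $O(\log^3N)$ and whatever the number of routes.

We next consider uniform dispersal. There is no goal, $n\ge N$ agents wait at $s$, and every node must become occupied. The $k$ edges at $s$ are the doors. Let $\mathrm{OPT}$ be the least number of steps needed with full knowledge of $G$.

**Lemma 8.** *Let $C$, $S$ and $\lambda\ge1$ be as in the definition of a plan. Then $|V\setminus S|\le\lambda\,\mathrm{OPT}$. Moreover, $G[S\cup C]$ contains edge-disjoint feeders, one to each node of $C$, of total length $O(\lambda\,\mathrm{OPT}\log N)$.*

*Proof.* A graph that can be filled quickly has no large set with a small boundary, and this keeps augmenting paths short. Appendix A.2 gives the complete proof. ∎

**Theorem 4.** *Suppose all nodes other than $s$ have degree at most $\Delta$. In the model of Section 2, a randomized algorithm achieves uniform dispersal without conflicts in expected time $O(\mathrm{OPT}\cdot\log^3N\cdot\log(2k))$.*

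*Proof.* Occupy the neighbors of $s$ and set $t=\lceil\log(4k)\rceil$. While $\lambda>0$, choose edge-disjoint feeders of minimum total length and run a flood as in Lemma 7(b). Double $t$ after every flood that does not at least halve $\lambda$. When $\lambda=0$, all nodes are visited, and they are occupied by Theorem 1.

By Lemma 8, each flood has $N'=O(\lambda\,\mathrm{OPT}\log N)$. Also $\mathrm{OPT}\le N^2$, since nodes can be filled one at a time, farthest first. By Theorem 1 and Lemma 7(b), the doubling sequence therefore contains a value $t^*=\Theta(\mathrm{OPT}\log^2N)$ such that a flood with $t\ge t^*$ halves $\lambda$ with probability at least $1-t^{-2}$.

The value of $\lambda$ is initially at most $k$ and never increases. So at most $\log(2k)$ floods halve it, and all other floods have distinct values of $t$. The total time is $O(\log(2k)\,D(t_{\max}))$, where $t_{\max}$ is the largest value used. A given $t\ge t^*$ is doubled with probability at most $\log(4k)/t^2$. Summing over the doubling sequence,

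$$\mathbb E[D(t_{\max})]\le D(t^*)+\sum_{t\ge t^*}D(2t)\,\frac{\log(4k)}{t^2}=O(\mathrm{OPT}\log^3N).\qquad∎$$

## 5 Conclusion

A swarm with at least twice as many agents as the maze has nodes can cross an unknown bounded-degree maze at the maximum-flow rate, using local communication and no node names. Its expected delay relative to omniscient agents is $O((N/\kappa)\log^3N)$, and a delay of $\Omega(N/\kappa)$ cannot always be avoided. The same flooding procedure fills such a maze within a polylogarithmic factor of the optimal time.

It remains open whether the logarithmic factors and the randomness are necessary. We have also not addressed smaller swarms, unbounded degrees, or entrances that cannot communicate with one another.

## A Proofs of Lemmas 4 and 8

### A.1 Proof of Lemma 4

Call a ring *effective* if it changes spins. A trajectory on $[0,1]$ is determined by its initial state and its effective rings $(e_1,\tau_1),\dots,(e_r,\tau_r)$, with $\tau_1<\dots<\tau_r$. Such data are *admissible* if each $w_{e_p}$ is increasing just before $\tau_p$. Outside a null set, $w_{e_p}(\tau_p)\neq0$, and then $w_{e_p}$ is decreasing just after $\tau_p$.

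Let $W^+$ be the sum over all edges of the time during which $w_e$ increases. Define $W^-$ in the same way for decreases. Effective rings of $e$ occur at rate 1 exactly while $w_e$ increases. Given the initial state, an admissible list therefore has density $e^{-W^+}$ with respect to Lebesgue measure on its times.

Weights increase and decrease at unit speed, so $K(y(1))-K(y(0))=W^+-W^-$. With the initial state weighted by $\pi$, the density of a trajectory is

$$e^{-K(y(0))-W^+}=e^{-K(y(1))-W^-}. \tag{9}$$

Now reverse time and negate all spins. Up to null sets, this is an involution on admissible trajectories. It exchanges $y(0)$ with $y(1)$ and $W^+$ with $W^-$, so it preserves the density by (9).

For fixed initial spins and fixed edges $e_1,\dots,e_r$, the vector $y(1)-y(0)$ is an affine function of the ring times. The map

$$(y(0),\tau_1,\dots,\tau_r)\mapsto(y(1),1-\tau_r,\dots,1-\tau_1)$$

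therefore has Jacobian of absolute value 1. Hence the involution preserves the measure on trajectories, and the final state with negated spins has measure $\pi$. Since $\pi$ is unchanged by negating spins, so does the final state itself. ∎

### A.2 Proof of Lemma 8

Consider an optimal dispersal. Every agent that ends outside $S$ has entered a node of $C$, and each such node admits at most one agent per step. Hence $|V\setminus S|\le\lambda\,\mathrm{OPT}$. Similarly, every set $Y\subseteq V\setminus\{s\}$ has at least $|Y|/\mathrm{OPT}$ boundary edges in $G$.

Give each edge of $G[S\cup C]$ capacity 1, and add a sink with an arc of capacity 1 from each node of $C$. By Lemma 7(a), the maximum flow from $s$ has value $\lambda$. We build such a flow by shortest augmenting paths.

Suppose the current value is $\varphi<\lambda$. Let $Y_j\subseteq S\cup C$ be the set of nodes with a residual path of length at most $j$ to the sink, and suppose $s\notin Y_j$. Consider the cut whose sink side is $Y_j$ together with the sink. Its capacity is at least $\lambda$. It is also at least $|Y_j|/\mathrm{OPT}-\Delta\lambda$, because any boundary edge of $Y_j$ missing from the network is incident to $C$. The residual capacity of the cut is therefore at least

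$$\max\{\lambda-\varphi,\ |Y_j|/\mathrm{OPT}-(\Delta+1)\lambda\}.$$

A node other than $s$ contributes at most $2\Delta+1$ to this residual capacity, and each contributing node lies in $Y_{j+1}\setminus Y_j$. Until $s$ is reached, $|Y_j|$ thus grows by $\Omega(\lambda-\varphi)$ per increment of $j$. Once $|Y_j|\ge2(\Delta+1)\lambda\,\mathrm{OPT}$, it grows by a factor $1+\Omega(1/\mathrm{OPT})$. The shortest augmenting path consequently has length

$$O\Big(\frac{\lambda\,\mathrm{OPT}}{\lambda-\varphi}+\mathrm{OPT}\log N\Big).$$

Summing over $\varphi=0,\dots,\lambda-1$ shows that the final flow uses $O(\lambda\,\mathrm{OPT}\log N)$ edges. Decomposing it into paths gives the feeders. ∎
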